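# The Number of Modified Squarings Needed for the Exponential of Perturbed Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified squaring of Bader, Blanes and Seydaoğlu approximates $e^{h(D+\varepsilon B)}$ using one exponential of the dense matrix $B$, $s$ dense products, and cheap factors $e^{a_khD}$. Their commutator-free schemes have classical order at most four. We study how large $s$ must be for an even order $p\ge4$, allowing complex coefficients $a_k$ but no commutators or processing. A 2-adic argument shows that $s\ge p(p-2)/4$, that order six needs exactly seven products, and that the generalized orders $(2m,2)$ and $(2m,4)$ need exactly $m-1$ and $m$. We then show that every order is attainable, even when the $a_k$ are confined to a sector $|\arg z|\le\theta$. The least $s$ lies between $3\pi/(4\theta)-5$ and $3\pi/(4\theta)+C_p$, so its leading term as $\theta\to0$ is the same for all orders. It is also at most $p^{O(\log p)}/\theta$.

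## 1. Introduction

Scaling and squaring is the standard way to compute the exponential of a dense matrix of moderate size [8]. A Taylor or Padé approximation to $e^{2^{-s}A}$ is squared $s$ times, and the work is counted in dense matrix products.

Suppose that $A=D+\varepsilon B$, where $B$ is dense and the exponentials of $D$ are sparse and cheap. Bader, Blanes and Seydaoğlu [1] observed that an exponential of $D$ can then be inserted into each squaring almost for free. Their *modified squaring* is

$$
X_0=e^{2^{-s}h\varepsilon B},\qquad X_k=X_{k-1}e^{a_khD}X_{k-1}\quad(1\le k\le s),\qquad Y_s=e^{a_{s+1}hD}X_se^{a_{s+1}hD}. \tag{1.1}
$$

It costs one dense exponential and $s$ dense products. They solved the order conditions for $s\le4$ and obtained the generalized orders $(2s+2,2)$ and, for $s\ge2$ and with complex coefficients, $(2s,4)$.

The aim of this work is to find out how far the recursion can be taken. The family is very rigid: $2^s$ identical dense factors are governed by only $s$ free parameters. It is not closed under the triple jump [17], which changes the step in $B$, so it is not evident that any order above four occurs.

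Our first result is a lower bound. For an even order $p$ and arbitrary complex coefficients,

$$
s\ge \frac{p(p-2)}4 . \tag{1.2}
$$

Its version for generalized orders shows that all the commutator-free modified squarings of [1] are as short as possible. For order six, the least $s$ is exactly seven (Theorem 4.2). Counting equations does not prove such statements, since an overdetermined system may have solutions. We use instead that the weights in (1.1) are powers of two.

Real coefficients cannot exceed order two when all steps in $B$ are positive [6, 15], and complex ones are restricted by stability. If the numerical range of $-D$ lies in the sector $|\arg z|\le\pi/2-\theta$, then $e^{ahD}$ is a contraction for $h>0$ and $a$ in

$$
S_\theta=\{z\in\mathbb C:\ |\operatorname{Im}z|\le\tan\theta\,\operatorname{Re}z\},\qquad 0<\theta<\pi/2 .
$$

Let $s(p,\theta)$ be the least $s$ for which (1.1) has order $p$ with all $a_k\in S_\theta$. Our second result (Theorem 6.2) is that, for even $p\ge4$,

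$$
\frac{3\pi}{4\theta}-5\ \le\ s(p,\theta)\ \le\ \min\Big\{\frac{3\pi}{4\theta}+C_p,\ \frac{p^{2\log_2p+C}}{\theta}\Big\}. \tag{1.3}
$$

Here and below, $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$. Thus passing from order four to any fixed order costs a number of extra products that stays bounded as the sector closes.

The closest earlier result on the structure (1.1) is due to Kuperberg [10]. He matched $2s$ moments of the uniform law by a weighted sum of $s$ random signs, which in our terms gives a positive $(2s+2,2)$ method for every $s$. Complex steps for parabolic problems were developed in [4, 7], and [4] contains the fourth-order scheme with $s=2$. Among general splittings, [3] reaches order 44 with steps of nonnegative real part for one operator. Beauchard, Busnot Laurent and Marbach [2] reach every order with positive steps for one operator and unrestricted complex steps for the other. They ask whether all real parts can be positive, and the methods in (1.3) have this property. Murota, Dai and Koczor [13] cancel many error terms at polynomial cost using inverses and unequal steps. These general constructions do not have the form (1.1).

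Section 2 introduces two sets of parameters, and Section 3 derives order conditions. Section 4 proves the lower bound (1.2). Section 5 constructs methods of arbitrary order, and Section 6 treats sectors. Conclusions follow in Section 7, and the appendix extends the 2-adic bound to schemes with commutators.

## 2. Cost and parameters of modified squarings

We regard $X_0$ as exact and measure the cost by $s$. Ordinary squarings need no separate treatment, because $Y_s(h/2)^2$ is again of the form (1.1), with $s+1$ products.

Let $\lambda_k$ be the sum of the coefficients of $hD$ in $X_k$, so $\lambda_0=0$ and $\lambda_k=2\lambda_{k-1}+a_k$. All methods are assumed consistent, that is, $\lambda_s+2a_{s+1}=1$. Define the *lags* $g_k=2^k-2^s\lambda_k$ and the *increments* $x_k=g_k-g_{k-1}$. Then

$$
g_0=1,\qquad 2^sa_k=2g_{k-1}-g_k\quad(1\le k\le s),\qquad 2^{s+1}a_{s+1}=g_s. \tag{2.1}
$$

We also use the *offsets*, numbered from the last product inwards:

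$$
t_k=\lambda_{s+1-k}-\lambda_{s-k}=2^{-k}-2^{-s}x_{s+1-k}\quad(1\le k\le s),\qquad t_k=0\quad(k>s).
$$

Each of $(x_1,\dots,x_s)$ and $(t_1,\dots,t_s)$ gives an affine bijection between consistent methods and $\mathbb C^s$.

## 3. Order conditions for $(p_1,p_2,\dots)$ methods

Following [11, 1], a method has order $(p_1,p_2,\dots)$, where $p_1\ge p_2\ge\dots\ge2$, if the formal series $Y_s-e^{hA}$ has no term $\varepsilon^jh^i$ with $i\le p_j$. The last entry written is understood to repeat, so order $p$ means $p_j=p$ for all $j$.

The admissible error terms span an ideal, so the order can also be read from $\log Y_s-hA$. By symmetry, this is a Lie series with terms of odd degree only. We take all $p_j$ even, and in this section we set $h=\varepsilon=1$.

### 3.1. Moment equations

For $\tau\in[0,1)$, let $r_k(\tau)$ be $1$ or $-1$ according as the $k$th binary digit of $\tau$ is $1$ or $0$. Number the factors $X_0$ in $Y_s$ from the left, starting at zero. The coefficients of $D$ to the left of factor $\lfloor2^s\tau\rfloor$ add up to

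$$
c(\tau)=\tfrac12+\gamma(\tau),\qquad \gamma=\tfrac12\sum_kt_kr_k .
$$

Expanding in $B$ gives

$$
Y_s=\sum_{m\ge0}\ \int_{0<\tau_1<\dots<\tau_m<1}e^{c(\tau_1)D}Be^{(c(\tau_2)-c(\tau_1))D}B\cdots Be^{(1-c(\tau_m))D}\,d\tau . \tag{3.1}
$$

The exact exponential is given by the same formula with $c(\tau)=\tau$, that is, with $t_k=2^{-k}$ for all $k\ge1$.

Consider the test pair

$$
D=\begin{pmatrix}u&0\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}v&1\\0&0\end{pmatrix}. \tag{3.2}
$$

Since the $r_k$ are independent signs,

$$
(Y_s)_{12}=\int_0^1e^{uc(\tau)+v\tau}d\tau=e^{(u+v)/2}\prod_{k\ge1}\cosh\frac{t_ku+2^{-k}v}{2}. \tag{3.3}
$$

The monomial $u^dv^\ell$ comes from words with $d$ letters $D$ and $\ell+1$ letters $B$. Order $(p_1,p_2,\dots)$ therefore requires (3.3) to be exact modulo the ideal $\mathcal J$ spanned by the monomials with $d+\ell\ge p_{\ell+1}$.

Take logarithms, and recall that the coefficient of $z^{2j}$ in $\log\cosh z$ is nonzero for every $j\ge1$. Exactness modulo $\mathcal J$ is then equivalent to

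$$
\sum_{k=1}^s2^{-k\ell}\,t_k^d=\frac1{2^{d+\ell}-1},\qquad(d,\ell)\in\mathcal I, \tag{3.4}
$$

where

$$
\mathcal I=\{(d,\ell):\ d\ge1,\ \ell\ge0,\ d+\ell\text{ even},\ d+\ell<p_{\ell+1}\}.
$$

The equations with $\ell=0$ are those of [10]. For order $p$ we write $\mathcal I_p$, and $|\mathcal I_p|=2+4+\dots+(p-2)=p(p-2)/4$.

### 3.2. Complete conditions for low orders

**Lemma 3.1.** *For the orders $(2m,2)$ and $(2m,4)$, $m\ge2$, the equations (3.4) are also sufficient. A method has order six if and only if it satisfies (3.4) for $\mathcal I_6$ and*

$$
\sum_{1\le k<j\le s}2^{-k}t_kt_j^2=\frac1{45}. \tag{3.5}
$$

*Proof.* Put $R=[D,B]$. On the pair (3.2), the only nonzero entry of $\operatorname{ad}_D^{d-1}\operatorname{ad}_B^\ell R$ is $u^dv^\ell$, in position $(1,2)$. The $(1,2)$ entries of $\log Y_s-A$ and $Y_s-e^A$ differ by the invertible factor $(u+v)/(e^{u+v}-1)$.

For the orders $(2m,2)$ and $(2m,4)$, the Lie terms to be removed are exactly these commutators with $(d,\ell)\in\mathcal I$. This proves the first claim.

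The Lie polynomials of degrees three and five are spanned by the six commutators indexed by $\mathcal I_6$, together with $[R,[D,R]]$ and $[R,[B,R]]$. The last two vanish on (3.2). Hence, under (3.4),

$$
Y_s-e^A=\alpha[R,[D,R]]+\beta[R,[B,R]]+\text{terms of degree at least six}.
$$

In this expression the words $DBDBD$ and $BDBDB$ have coefficients $-4\alpha$ and $-4\beta$. We compute their coefficients in (3.1), writing $\gamma_i=\gamma(\tau_i)$.

Let $G(\tau)=\int_0^\tau\gamma$, so that $G(1)=0$. After an integration by parts, the coefficient of $BDBDB$ is

$$
\int_0^1(\tau\gamma-G)\big(-G-(1-\tau)\gamma\big)\,d\tau=2\int_0^1G^2d\tau-\int_0^1\tau(1-\tau)\gamma^2d\tau .
$$

The last integral is determined by the Taylor coefficients of (3.3) of degree at most four. Next, $\int_0^\tau r_k=-2^{-k}(\frac12+\omega_k)$, where $\omega_k$ is a triangular wave with mean zero and mean square $1/12$. A shift by $2^{-k}$ changes the sign of $\omega_k$ and fixes $\omega_j$ for $j>k$, so these waves are orthogonal. Thus

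$$
\int_0^1G^2d\tau=\frac1{16}\Big(\sum_k2^{-k}t_k\Big)^2+\frac1{48}\sum_k4^{-k}t_k^2 .
$$

By (3.4), both integrals have the same values as for the exact exponential. Hence $\beta=0$.

The coefficient of $DBDBD$ is

$$
\int_{\tau_1<\tau_2}\Big(\tfrac14(\gamma_2-\gamma_1)-\tfrac12(\gamma_2-\gamma_1)^2-\gamma_1\gamma_2(\gamma_2-\gamma_1)\Big)d\tau .
$$

The middle term contributes $-\frac12\int\gamma^2=-\frac1{24}$. The pairs $\tau_1<\tau_2$ that first differ in digit $k$ form a set of area $2^{-k-1}$. On this set,

$$
2\gamma_1=P-t_k+Q_1,\qquad 2\gamma_2=P+t_k+Q_2,
$$

where $P,Q_1,Q_2$ are independent and symmetric. The variance of $Q_i$ is $\rho_k=\sum_{j>k}t_j^2$, and that of $P$ is $\frac13-t_k^2-\rho_k$. So $\gamma_2-\gamma_1$ has mean $t_k$ there, and $\gamma_1\gamma_2(\gamma_2-\gamma_1)$ has mean $\frac14t_k(\frac13-2t_k^2-2\rho_k)$.

Summing over $k$ and using (3.4), the coefficient becomes $\frac1{360}+\frac14\sum_k2^{-k}t_k\rho_k$. It equals $1/5!$ exactly when (3.5) holds. ∎

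## 4. A lower bound for the number of squarings

Let $\nu:\mathbb C\to\mathbb R\cup\{\infty\}$ be an extension of the 2-adic valuation, a device familiar from Monsky's theorem [12]. Thus $\nu(2)=1$, $\nu(zw)=\nu(z)+\nu(w)$, and $\nu(z)=\infty$ only for $z=0$. If one term of a sum has strictly smaller valuation than all the others, the sum has that valuation.

To treat existence at the same time, we homogenize (3.4):

$$
\sum_{k=1}^s2^{-k\ell}\,t_k^d=\frac{t_0^d}{2^{d+\ell}-1},\qquad(d,\ell)\in\mathcal I. \tag{4.1}
$$

Call $\ell/d$ the *slope* of $(d,\ell)$, and let $\mu(\sigma)$ be the number of elements of $\mathcal I$ with slope $\sigma$. Since the $p_j$ are nonincreasing, these elements are the first $\mu(\sigma)$ multiples of the smallest one.

**Lemma 4.1.** *Let $(t_0,\dots,t_s)\ne0$ solve (4.1), with $t_0\in\{0,1\}$. Consider the points $(k,\nu(t_k))$ with $t_k\neq0$. Whenever $\mu(\sigma)>0$, their lower convex hull has an edge of slope $\sigma$ containing at least $\mu(\sigma)+1$ of them. In particular, at least $|\mathcal I|+1$ of the $t_k$ are nonzero.*

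*Proof.* Let $(d,\ell)$ be the smallest element of slope $\sigma$. Put $Q=2^{d+\ell}$ and $w_k=2^{-k\ell}t_k^d$ for $0\le k\le s$. By (4.1), the first $\mu(\sigma)$ power sums of the $w_k$ agree with those of the sequence $t_0,\ t_0/Q,\ t_0/Q^2,\dots$

As in [10, Lemma 3], Newton's identities and Euler's expansion of $\prod_{i\ge0}(1+Q^{-i}z)$ then give the elementary symmetric functions

$$
e_m(w_0,\dots,w_s)=\frac{t_0\,Q^m}{(Q-1)(Q^2-1)\cdots(Q^m-1)},\qquad1\le m\le\mu(\sigma). \tag{4.2}
$$

Suppose that the minimum $\nu_*$ of $\nu(w_k)=d\,(\nu(t_k)-\sigma k)$ is attained exactly $m\le\mu(\sigma)$ times. Then $e_m$ has a unique term of least valuation, so $\nu(e_m)=m\nu_*<\infty$. If $t_0=0$, this contradicts $e_m=0$. If $t_0=1$, then $\nu_*\le\nu(w_0)=0$, whereas (4.2) has positive valuation.

The minimum is therefore attained at least $\mu(\sigma)+1$ times. The edges occur in order of slope and can share only endpoints, so together they contain at least $1+\sum_\sigma\mu(\sigma)$ points. ∎

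**Theorem 4.2.** *A method (1.1) with complex coefficients and order $(p_1,p_2,\dots)$ has $s\ge|\mathcal I|$. In particular, even order $p$ requires $s\ge p(p-2)/4$. For the following orders, with $m\ge2$, the least $s$ and the number of methods attaining it are as shown.*

| Order | Least $s$ | Number of methods, with multiplicity |
|---|---|---|
| $(2m,2)$ | $m-1$ | $2^{m-1}(m-1)!$ |
| $(2m,4)$ | $m$ | $2^{m-1}(m-1)!$ |
| $6$ | $7$ | $144$ |

*Proof.* The bound is Lemma 4.1 with $t_0=1$.

For $s=|\mathcal I|$, the $s$ equations (4.1) have a common zero in complex projective $s$-space. By the lemma, no zero lies on the hyperplane $t_0=0$. The zero set is therefore finite, and Bézout's theorem gives $\prod_{(d,\ell)\in\mathcal I}d$ solutions of (3.4). With Lemma 3.1, this proves the first two rows.

For order six, add the equation

$$
\sum_{1\le k<j\le s}2^{-k}t_kt_j^2=\frac{t_0^3}{45}. \tag{4.3}
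$$

We show that there is no nonzero solution in either of the cases $(s,t_0)=(6,1)$ and $(s,t_0)=(7,0)$. In both, only the seven coordinates $t_{k_0},\dots,t_{k_0+6}$ can be nonzero, where $k_0=1-t_0$.

The slopes in $\mathcal I_6$, with multiplicity, are $0,0,\frac13,1,1,3$. Lemma 4.1 forces all seven points onto the hull, with these successive slopes. Hence $\nu(t_{k_0+i})=\nu(t_{k_0})+v_i$, where

$$
(v_0,\dots,v_6)=\big(0,0,0,\tfrac13,\tfrac43,\tfrac73,\tfrac{16}3\big).
$$

The term $(k,j)=(k_0+i,k_0+i')$ of (4.3) has valuation

$$
3\nu(t_{k_0})-k_0+\big(v_i-i+2v_{i'}\big).
$$

The bracket is at least $-1$ for $i'\le2$ and at least $0$ for $i'\ge4$. For $i'=3$ its minimum is $-\frac43$, attained only at $i=2$. So the left side of (4.3) is nonzero, which excludes $t_0=0$. For $t_0=1$ it has valuation $-\frac43$, while $\nu(1/45)=0$.

The first case shows that $s\ge7$. By the second, Bézout's theorem applies for $s=7$ as before. The degrees are $2,4,3,1,2,1,3$, and their product is $144$. ∎

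The counts $8$, $48$ and $384$ for $m=3,4,5$ agree with those reported in [1].

**Example.** The fourth-order method with $s=2$ has $t_1=(8-\mathrm i)/15$ and $t_2=2(2+\mathrm i)/15$. One checks that $t_1^2+t_2^2=t_1/2+t_2/4=1/3$. The valuations of $t_0,t_1,t_2$ are $0,0,1$, which gives the two slopes $0$ and $1$ of $\mathcal I_4$.

## 5. Modified squarings of arbitrary order

Fix an even $p\ge4$ and put $N=|\mathcal I_p|$. We show that only $p/2-1$ order conditions have to be solved directly. All the others can be met by appending squarings with small increments. As in [17], an error is cancelled by rescaled copies of itself, but the copies are now combined by substitution.

### 5.1. Concatenation of methods

Take $H=hA$ and $Z=2^{-s}hD$ as free noncommuting variables, and define

$$
\mathcal K_cW=e^{cZ/2}We^{cZ/2},\qquad \mathcal S_xW=e^{xZ/2}We^{-xZ}We^{xZ/2}.
$$

Direct multiplication gives

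$$
\mathcal S_x\mathcal K_c=\mathcal K_{2c}\mathcal S_{x-c}. \tag{5.1}
$$

By (2.1), the matrices $W_k=\mathcal K_{g_k}X_k$ satisfy $W_0=\mathcal K_1e^{2^{-s}H-Z}$, $W_k=\mathcal S_{x_k}W_{k-1}$ and $W_s=Y_s$. For a sequence $\mathbf x\in\mathbb C^n$, put $\mathcal S_{\mathbf x}=\mathcal S_{x_n}\cdots\mathcal S_{x_1}$ and

$$
M_{\mathbf x}(H,Z)=\log\mathcal S_{\mathbf x}\mathcal K_1e^{2^{-n}H-Z},\qquad U_{\mathbf x}(H,Z)=\log\mathcal S_{\mathbf x}e^{2^{-n}H}.
$$

So $M_{\mathbf x}$ is the logarithm of the method with increments $\mathbf x$, and $U_{\mathbf x}$ describes the same squarings applied to an exact initial value.

Both series are odd, equal $H$ when $Z=0$, and vanish when $H=0$. They thus have the form $F=H+\sum F^{d,\ell}$, where $F^{d,\ell}$ has degree $d\ge1$ in $Z$ and degree $\ell+1\ge1$ in $H$, and $d+\ell$ is even. We say that $F$ has order $r$ if $F^{d,\ell}=0$ for $d+\ell<r$. For $M_{\mathbf x}$, this is the order of the method.

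If $\mathbf y$ has length $m$, then

$$
M_{(\mathbf x,\mathbf y)}(H,Z)=U_{\mathbf y}\big(2^mM_{\mathbf x}(2^{-m}H,Z),Z\big).
$$

When $M_{\mathbf x}$ and $U_{\mathbf y}$ have order $r$, terms involving both errors have degree at least $2r+1$. Therefore

$$
M_{(\mathbf x,\mathbf y)}^{d,\ell}=2^{-m\ell}M_{\mathbf x}^{d,\ell}+U_{\mathbf y}^{d,\ell},\qquad d+\ell<2r. \tag{5.2}
$$

The same holds with $U$ in place of $M$. Moreover $U^{d,\ell}_{\zeta\mathbf x}=\zeta^dU^{d,\ell}_{\mathbf x}$ for $\zeta\in\mathbb C$, and leading zeros do not change $U_{\mathbf x}$.

Write $z=\operatorname{ad}_Z$. For a method of length $n$, the part of $W_0$ linear in $H$ is

$$
2^{-n}\frac{\sinh(z/2)}{z/2}H=2^{-n}\prod_{i\ge1}\cosh(2^{-i}z/2)\,H ,
$$

and each $\mathcal S_x$ multiplies the linear part by $2\cosh(xz/2)$. Taking logarithms as in Section 3, we find that $M_{\mathbf x}^{d,0}=0$ for all $d<p$ if and only if

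$$
\sum_{k=1}^nx_k^{2j}=-\frac1{4^j-1},\qquad1\le j<p/2. \tag{5.3}
$$

These are the conditions to be solved directly. They also bound the remaining error, independently of the length.

**Lemma 5.1.** *If $\|\mathbf x\|_\infty\le1$ and (5.3) holds, the coefficients of $M_{\mathbf x}$ of degree at most $p$ are bounded in modulus by $C_p$.*

*Proof.* Work modulo words of length greater than $p$. Use the weighted $\ell^1$ norm in which a word with $d$ letters $Z$ has weight $5^{-d}$. It is submultiplicative, and $\|x_kz/2\|\le1/5$. Hence $e^{\pm x_kz/2}$, $\cosh(x_kz/2)$ and the inverse of the latter have norm at most $5/4$.

Let $W_k^{(m)}$ be the part of $W_k$ of degree $m$ in $H$, so that $W_k^{(0)}=1$. Put

$$
\beta_k^{(m)}=(8/5)^{m(n-k)}\|W_k^{(m)}\|.
$$

By (5.3), $W_n^{(1)}=H$. Running the linear recursion backwards gives $\beta_k^{(1)}\le1$.

For $m\ge2$ we have $\|W_0^{(m)}\|\le e^{2/5}2^{-nm}$, so $\beta_0^{(m)}\le2$. The identity $W_k=(e^{x_kz/2}W_{k-1})(e^{-x_kz/2}W_{k-1})$ gives

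$$
\beta_k^{(m)}\le\frac{125}{128}\,\beta_{k-1}^{(m)}+\sum_{0<i<m}\beta_{k-1}^{(i)}\beta_{k-1}^{(m-i)} .
$$

By induction on $m$, these numbers are bounded independently of $k$ and $n$. So $W_n$ is bounded, and so is its truncated logarithm. ∎

### 5.2. Copying and cancelling the error

To obtain copies of the error of a method, we run it first with $-D$ and then with $D$.

**Lemma 5.2.** *Let $\mathbf x\in\mathbb C^n$, $n\ge1$, $\|\mathbf x\|_\infty\le1$, and let $M_{\mathbf x}$ have order $r$. There are sequences $\mathbf u_0,\mathbf u_1$ of length at most $2n+1$ such that $\|\mathbf u_i\|_\infty\le1$, $U_{\mathbf u_i}$ has order $r$, and*

$$
M_{\mathbf x}^{d,\ell}=\frac{2^{d+\ell}\,U_{\mathbf u_1}^{d,\ell}-U_{\mathbf u_0}^{d,\ell}}{2^{d+\ell}-1},\qquad d+\ell<2r .
$$

*Proof.* For $i\in\{0,1\}$, put $c=-2^{-n-i}$ and $V=(\mathcal S_0)^i\,\mathcal S_{c\mathbf x}\mathcal K_ce^{2^{-2n-i}H}$. By the definition of $M_{\mathbf x}$,

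$$
\log V=2^iM_{\mathbf x}\big(2^{-i}(2^{-n}H-Z),\,-2^{-i-n}Z\big)=2^{-n}H-Z+\sum_{2j\ge r}4^{-ij}E_j ,
$$

where $E_j$ is homogeneous of degree $2j+1$ and does not depend on $i$. Consequently, modulo degree $2r+1$ and higher,

$$
\log\mathcal S_{\mathbf x}\mathcal K_1V=M_{\mathbf x}\Big(H+2^n\sum_j4^{-ij}E_j,\ Z\Big)\equiv M_{\mathbf x}+2^n\sum_j4^{-ij}E_j . \tag{5.4}
$$

Now use (5.1) to move $\mathcal K_c$ to the left in $V$. This gives $V=\mathcal K_{-1}\mathcal S_{\mathbf v}e^{2^{-2n-i}H}$, where $v_k=c(x_k-2^{k-1})$ for $1\le k\le n+i$, with $x_{n+1}=0$. Note that $|v_k|\le1$.

The left side of (5.4) is therefore $U_{\mathbf u_i}$ for $\mathbf u_i=(\mathbf v,\mathbf x)$. Eliminating $E_j$ between the cases $i=0$ and $i=1$ proves the claim. ∎

The scales of the copies come from a system like (3.4). We solve it by an archimedean version of Lemma 4.1, using an elementary power sum estimate of Turán's type [16].

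**Lemma 5.3.** *Let $0<q<(4N^4)^{-p^2}$. For any complex numbers $b_{d,\ell}$, the system*

$$
\sum_{i=0}^{N-1}q^{i\ell}\zeta_i^d=b_{d,\ell},\qquad(d,\ell)\in\mathcal I_p,
$$

*has a solution, and $\|\zeta\|_\infty^d\le2Nq^{-N\ell}|b_{d,\ell}|$ for at least one $(d,\ell)\in\mathcal I_p$.*

*Proof.* We claim that for every $\zeta\neq0$, some left-hand side has modulus at least $\frac1{2N}\max_iq^{i\ell}|\zeta_i|^d$. This gives the estimate. It also shows that the homogenized system has no zero at infinity, so a solution exists.

Suppose the claim fails. For a slope $\sigma$ with smallest element $(d,\ell)$, divide the numbers $q^{i\ell}\zeta_i^d$ by their largest modulus and call the results $w_i$. Let $J_\sigma=\{i:|w_i|\ge1/(2N^2)\}$. Then

$$
\Big|\sum_{i\in J_\sigma}w_i^m\Big|<\frac1N,\qquad1\le m\le\mu(\sigma).
$$

If $|J_\sigma|\le\mu(\sigma)$, Newton's identities show inductively that all non-leading coefficients of $\prod_{i\in J_\sigma}(t-w_i)$ have modulus less than $1/N$. This is impossible for a monic polynomial of degree at most $N$ with a root of modulus one. So $|J_\sigma|\ge\mu(\sigma)+1$.

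For $i\in J_\sigma$ and every $i'$, we have $q^{i\sigma}|\zeta_i|\ge q^{i'\sigma}|\zeta_{i'}|/(2N^2)$. Take $i'\in J_{\sigma'}$ with $\sigma'>\sigma$, and multiply by the corresponding inequality for $\sigma'$. We obtain

$$
q^{(i'-i)(\sigma'-\sigma)}\ge\frac1{4N^4}.
$$

Since $\sigma'-\sigma\ge p^{-2}$, this forces $i'\le i$. The sets $J_\sigma$ are thus ordered and can share only endpoints. Their union has at least $1+\sum\mu(\sigma)=N+1$ elements, a contradiction. ∎

Put $w_p=\lfloor p^2\log_2(4N^4)\rfloor+1$.

**Lemma 5.4.** *Let $2\le r<r'\le\min(2r,p)$ be even. Suppose that $\mathbf x$ satisfies (5.3) and $M_{\mathbf x}$ has order $r$. Let $\mathbf u_0,\dots,\mathbf u_{K-1}$ have length at most an integer $w\ge w_p$, with $\|\mathbf u_\kappa\|_\infty\le1$ and $U_{\mathbf u_\kappa}$ of order $r$. Suppose that, for some $\Gamma\ge1$,*

$$
M_{\mathbf x}^{d,\ell}=\sum_\kappa\alpha_\kappa^{d,\ell}U_{\mathbf u_\kappa}^{d,\ell},\qquad|\alpha_\kappa^{d,\ell}|\le\Gamma,\qquad d+\ell<r'.
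$$

*Then there is $\mathbf y$ with $\|\mathbf y\|_1\le1/p$ such that $(\mathbf x,\mathbf y)$ satisfies (5.3) and defines a method of order $r'$. The length of $\mathbf y$ is $m=KNw+L$, where $L=\lceil\log_2(2N\Gamma)+p\log_2(pKNw)\rceil$.*

*Proof.* Pad each $\mathbf u_\kappa$ with leading zeros to length $w$, and put $q=2^{-w}$. By (5.3) we may take $\alpha_\kappa^{d,0}=0$. Set $\alpha_\kappa^{d,\ell}=0$ also for $d+\ell\ge r'$. For each $\kappa$, use Lemma 5.3 to solve

$$
\sum_{i=0}^{N-1}q^{i\ell}\zeta_{\kappa,i}^d=-\big(2^{-m}q^{-\kappa N}\big)^\ell\alpha_\kappa^{d,\ell},\qquad(d,\ell)\in\mathcal I_p. \tag{5.5}
$$

Let $\mathbf y$ consist of $L$ zeros followed by the blocks $\zeta_{\kappa,i}\mathbf u_\kappa$, arranged so that block $(\kappa,i)$ is followed by $(\kappa N+i)w$ entries. By (5.2) and (5.5), for $d+\ell<r'$,

$$
M_{(\mathbf x,\mathbf y)}^{d,\ell}=2^{-m\ell}M_{\mathbf x}^{d,\ell}+\sum_{\kappa,i}q^{(\kappa N+i)\ell}\zeta_{\kappa,i}^d\,U_{\mathbf u_\kappa}^{d,\ell}=0 .
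$$

The equations (5.5) with $\ell=0$ give $\sum_ky_k^{2j}=0$ for $1\le j<p/2$, so (5.3) is preserved.

Each right-hand side of (5.5) has modulus at most $2^{-L}q^{N\ell}\Gamma$. Hence, for each $\kappa$ and some $d<p$,

$$
\|\zeta_\kappa\|_\infty^d\le2N\Gamma2^{-L}\le(pKNw)^{-p}.
$$

It follows that $\|\zeta_\kappa\|_\infty\le(pKNw)^{-1}$ and $\|\mathbf y\|_1\le1/p$. ∎

**Theorem 5.5.** *Let $p\ge4$ be even, and let $\mathbf x\in\mathbb C^n$ satisfy (5.3) and $\|\mathbf x\|_\infty\le1$. There is $\mathbf y\in\mathbb C^m$ such that the method with increments $(\mathbf x,\mathbf y)$ has order $p$, and*

$$
\|\mathbf y\|_1\le\tfrac12,\qquad m\le\min\{C_p,\ p^{2\log_2p+C}\,n\}.
$$

*Proof.* Every $M_{\mathbf x}$ has order two. We give two constructions, each of which applies Lemma 5.4 at most $p/2$ times. The hypotheses on $\mathbf x$ persist at every step, and the appended entries have total modulus at most $1/2$.

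*First construction.* For each even $r<p$, consider all sequences $\mathbf u$ with $\|\mathbf u\|_\infty\le1$ and $U_{\mathbf u}$ of order $r$. For each $(d,\ell)$ with $d+\ell=r$, their components $U_{\mathbf u}^{d,\ell}$ span a finite-dimensional space. Fix a finite nonempty subfamily whose components span all these spaces. It depends only on $r$.

If the current method has order $r$, Lemma 5.2 puts its components with $d+\ell=r$ in these spaces, and Lemma 5.1 bounds them. They are therefore combinations of the components of the fixed subfamily, with coefficients bounded in terms of $p$. Lemma 5.4 raises the order to $r+2$ with a number of entries bounded in terms of $p$. This gives $m\le C_p$.

*Second construction.* Let $n'$ be the current length. Apply Lemma 5.4 to the two sequences of Lemma 5.2, with $K=\Gamma=2$, $w=\max(2n'+1,w_p)$ and $r'=\min(2r,p)$. The new length is at most $Cp^2\max(n',w_p)$. Order $p$ is reached after at most $\log_2p$ steps, with length at most $(Cp^2)^{\log_2p}\max(n,w_p)$. After enlarging $C$, this is at most $p^{2\log_2p+C}n$. ∎

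## 6. Coefficients in a sector

It remains to solve (5.3) with coefficients in as thin a sector as possible. We take increments of equal modulus whose arguments alternate in sign and grow slowly from $0$ to $\pi/2$. They come from zeros on the unit circle of a self-inversive polynomial, as in the construction of Szegő quadrature rules [9]. Throughout this section, $g_k=\xi_k+\mathrm i\eta_k$ with $\xi_k,\eta_k$ real.

**Lemma 6.1.** *There are absolute constants $n_0$ and $C$ with the following property. For even $p\ge4$ and $n\ge\max(n_0,p)$, the system (5.3) has a solution with all $|x_k|=3/4$ for which the numbers $2g_{k-1}-g_k$, $1\le k\le n$, and the disc $|z-g_n|\le\frac12$ lie in $S_{\theta_n}$, where*

$$
\theta_n=\frac{3\pi}{4n}+\frac C{n^2}.
$$

*Proof.* All implied constants are absolute. Put $J=p/2-1$, and let $f$ be the Taylor polynomial of degree $J$ of

$$
F(z)=\prod_{m\ge0}\big(1-\tfrac49\,4^{-m}z\big)^{-1}=\sum_{i\ge0}f_iz^i .
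$$

The relation $(1-\frac49z)F(z)=F(z/4)$ gives $f_i=\frac49f_{i-1}/(1-4^{-i})$. So $0<f_i\le\rho f_{i-1}$ with $\rho=16/27$. As in the Eneström–Kakeya theorem,

$$
(1-\rho z)f(z)=1-\sum_{i=1}^{J+1}b_i(\rho z)^i,\qquad b_i\ge0,\quad\sum_ib_i=1 .
$$

For $|z|\le3/2$, both this expression and $1-\rho z$ lie within $8/9$ of $1$. Hence $\log f$ is analytic and bounded there, uniformly in $p$, and it is real for real $z$.

*The increments.* Write

$$
f(z)-\mathrm i\,z^nf(1/z)=\prod_{k=1}^n(1-\zeta_kz).
$$

This polynomial agrees with $F$ through degree $J$. Comparing logarithms gives $\sum_k\zeta_k^j=-(16/9)^j/(4^j-1)$ for $1\le j\le J$.

A number $e^{2\mathrm i\alpha}$ with $\alpha$ real is one of the $\zeta_k$ exactly when

$$
\Psi(\alpha):=n\alpha-\operatorname{Im}\log f(e^{2\mathrm i\alpha})\equiv\frac\pi4\pmod\pi .
$$

The function $\Psi$ is odd and $\Psi(\pi/2)=n\pi/2$. Cauchy's estimates give $\Psi'=n+O(1)$ and $\Psi''=O(1)$. For large $n$ we can therefore define $\alpha(t)=\Psi^{-1}(\pi t/2)$ on $[0,n]$. Put $\alpha_k=\alpha(k-\frac12)\in(0,\pi/2)$.

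The $n$ angles $(-1)^{k-1}\alpha_k$ satisfy the congruence and are distinct modulo $\pi$. They account for all the $\zeta_k$, so

$$
x_k=\tfrac34\exp\big((-1)^{k-1}\mathrm i\,\alpha_k\big)
$$

solves (5.3).

*The angle.* Put $\delta=\pi/(2n)$ and $\phi(t)=\sin\alpha(t)$. We have $\alpha'=\delta+O(n^{-2})$ and $\alpha''=O(n^{-3})$, so $\phi''=O(n^{-2})$. It follows that

$$
\phi(i)-\phi(i-1)=\delta\cos\alpha_i+O(n^{-2}),\qquad\phi(i)+\phi(i-1)=2\sin\alpha_i+O(n^{-2}).
$$

Sum the first relation over $i\le k$, and sum the second with alternating signs. Since $g_0=1$ and $\phi(0)=0$,

$$
\delta(\xi_k-1)=\tfrac34\phi(k)+O(kn^{-2}),\qquad(-1)^{k-1}\eta_k=\tfrac38\phi(k)+O(kn^{-2}). \tag{6.1}
$$

Thus $|\eta_k|\le\frac\delta2(\xi_k-1)+O(kn^{-2})$. Using $\xi_k-\xi_{k-1}\le3/4$, we get

$$
|2\eta_{k-1}-\eta_k|\le\frac\delta2(2\xi_{k-1}+\xi_k-3)+O(kn^{-2})\le\frac{3\delta}2(2\xi_{k-1}-\xi_k)+O(kn^{-2}).
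$$

For large $n$ we have $\alpha_i\le\pi/3$ whenever $i\le(n+1)/2$. Hence

$$
2\xi_{k-1}-\xi_k\ge\frac14\sum_{i\le k}\cos\alpha_i\ge \frac k{16},
$$

and $|\arg(2g_{k-1}-g_k)|\le3\delta/2+O(n^{-2})$, as required.

Finally, $\phi(n)=1$, so (6.1) gives $\xi_n=3/(4\delta)+O(1)$ and $|\eta_n|=\frac38+O(1/n)$. On the disc we therefore have $|\arg z|\le\frac76\delta+O(n^{-2})$. ∎

These increments are asymptotically optimal, even if only the first equation of (5.3) is imposed.

**Theorem 6.2.** *For every even $p\ge4$ and $0<\theta<\pi/2$, the least number of products in a method (1.1) of order $p$ with all $a_k\in S_\theta$ satisfies*

$$
\max\Big\{\frac{p(p-2)}4,\ \frac{3\pi}{4\theta}-5\Big\}\le s(p,\theta)\le\min\Big\{\frac{3\pi}{4\theta}+C_p,\ \frac{p^{2\log_2p+C}}\theta\Big\}.
$$

*Proof. Upper bound.* With the constants of Lemma 6.1, take $n=\max(n_0,p,\lceil3\pi/(4\theta)+C\rceil)$. Then $\theta_n\le\theta$ and $n=O(p/\theta)$. Extend the sequence of that lemma by Theorem 5.5. For $k>n$,

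$$
2g_{k-1}-g_k=g_n+y_1+\dots+y_{k-n-1}-y_{k-n}
$$

lies within $\frac12$ of $g_n$, and so does the final lag. By (2.1), all coefficients are in $S_\theta$. The two bounds on the length follow from Theorem 5.5.

*Lower bound.* Theorem 4.2 gives $s\ge p(p-2)/4\ge2$. We may thus assume $\theta<3\pi/28$, so that $T=\tan\theta$ satisfies $T^2<1/8$. For a real sequence $v_0,\dots,v_s$, put

$$
\mathcal E(v)=\sum_{k=1}^s(v_k-v_{k-1})^2,\qquad\mathcal M(v)=\tfrac12v_0^2+\sum_{k=1}^{s-1}v_k^2+\tfrac12v_s^2 .
$$

Then $\mathcal E\le4\mathcal M$, and expanding the squares gives

$$
\sum_{k=1}^s(2v_{k-1}-v_k)^2+\tfrac32v_s^2=2\mathcal E(v)+\mathcal M(v)+\tfrac32v_0^2 . \tag{6.2}
$$

The real part of (5.3) for $j=1$ reads $\mathcal E(\eta)=\mathcal E(\xi)+\frac13$. By (2.1) and the sector condition, the left side of (6.2) for $\eta$ is at most $T^2$ times that for $\xi$. Since $\xi_0=1$,

$$
\tfrac94\big(\mathcal E(\xi)+\tfrac13\big)\le2\mathcal E(\eta)+\mathcal M(\eta)\le T^2\big(2\mathcal E(\xi)+\mathcal M(\xi)+\tfrac32\big).
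$$

Define $\alpha\in(0,\pi)$ by $\sin^2(\alpha/2)=T^2/(9-8T^2)$. As $(3-6T^2)/(9-8T^2)>\frac14$, rearranging gives

$$
\mathcal E(\xi)+\tfrac14\le4\sin^2(\alpha/2)\,\mathcal M(\xi). \tag{6.3}
$$

We compare this with a discrete Wirtinger inequality of the kind studied in [5]. Suppose $s\alpha<\pi/2$, and put $c_k=\cos((s-k)\alpha)>0$. Summing

$$
(\xi_k-\xi_{k-1})^2\ge\Big(1-\frac{c_{k-1}}{c_k}\Big)\xi_k^2+\Big(1-\frac{c_k}{c_{k-1}}\Big)\xi_{k-1}^2
$$

over $k$ yields

$$
\mathcal E(\xi)\ge4\sin^2(\alpha/2)\,\mathcal M(\xi)-\sin\alpha\,\tan(s\alpha).
$$

Together with (6.3), this gives $\frac14\le\sin\alpha\tan(s\alpha)\le\alpha/(\pi/2-s\alpha)$. Hence $s\ge\pi/(2\alpha)-4$, which also holds if $s\alpha\ge\pi/2$. Finally,

$$
\frac\pi{2\alpha}\ge\frac\pi4\cot\frac\alpha2=\frac{3\pi}4\sqrt{T^{-2}-1}\ge\frac{3\pi}4\sqrt{\theta^{-2}-2}\ge\frac{3\pi}{4\theta}-1,
$$

where the last step uses $3\pi/(4\theta)>7$. ∎

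## 7. Conclusions

With complex coefficients, modified squaring has no order barrier, even when $D$ may only be advanced in a thin sector. For each fixed even order $p\ge4$, the number of products needed is $3\pi/(4\theta)$ up to a term bounded independently of $\theta$. Without a sector condition, the commutator-free modified squarings of [1] cannot be shortened, and order six first appears at seven products.

High order is nevertheless expensive. It needs at least $p(p-2)/4$ products, whereas the Paterson–Stockmeyer scheme [14] evaluates the Taylor polynomial of order $p$ with $O(\sqrt p)$. This is in line with the experiments of [1], which favor splitting at low and medium precision.

The exact growth in $p$ is not determined here: it lies between quadratic and $p^{O(\log p)}$. We have not computed the constants $C_p$ or the coefficients of the sixth-order methods, and we make no claim about their practical efficiency.

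## Appendix A. Modified squarings with commutators

The variant $\tilde Y_s$ of [1] replaces $X_0$ by $\exp\big(2^{-s}h\varepsilon\,\chi(h\operatorname{ad}_D)B\big)$, where $\chi$ is an even polynomial with $\chi(0)=1$. Allow $\chi$ to have any degree.

On the pair (3.2), $\chi(\operatorname{ad}_D)B$ is $B$ with its $(1,2)$ entry replaced by $\chi(u)$. So (3.3) is multiplied by $\chi(u)$, and its logarithm changes by a function of $u$ alone. The equations (3.4) with $\ell\ge1$ therefore remain necessary.

The proof of Lemma 4.1 treats each slope separately. Hence $s$ is at least the number of elements of $\mathcal I$ with $\ell\ge1$. For even order $p$, this gives

$$
s\ge\frac{(p-2)^2}{4}.
$$

The bound is attained for $p=4$ by the method $\tilde Y_1$ of [1]. Commutators of this type, of any depth, thus do not remove the quadratic lower bound.
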